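\documentclass[11pt,oneside]{article}
\usepackage[numbers]{natbib}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[paper=a4paper,hscale=0.75,vscale=0.79]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\DeclareMathOperator{\exx}{\mathbf{E}}
\DeclareMathOperator{\prr}{\mathbf{P}}
\DeclareMathOperator{\risk}{R}
\DeclareMathOperator{\DD}{D}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\hb}{\overline{h}}
\newcommand{\Gb}{\overline{G}}
\newcommand{\xb}{\overline{\xi}}
\newcommand{\hs}{h^{\ast}}
\newcommand{\eps}{\widetilde{\varepsilon}}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}
\newcommand{\dn}[1]{\| #1 \|_{\ast}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
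\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}

\title{\textbf{Anytime robust mirror descent:\\ a corrected guarantee with a short proof}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Holland (2021) states a sub-Gaussian error bound for mirror descent driven by truncated, finite-variance gradients queried at running averages. That theorem is false as printed, already in one dimension. Here we give a short proof of a corrected version, for the same algorithm, spaces, range of step sizes and confidence level, valid for all queried points simultaneously. The main correction is a term of order step size times variance. There are two smaller corrections, and counterexamples show that none of the three can be omitted. The proof pairs the gradient error with the \emph{next} iterate and bounds the exponential of this one scalar directly, so it needs no bias-variance decomposition and no concentration for squared errors. The printed bound for stochastic gradient descent follows, with its constants, under a step size restriction that is sharp up to a constant factor.
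\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

Consider a learner who wants to solve
\begin{align*}
\min_{h \in \HH} \risk(h)
\end{align*}
for a smooth convex objective $\risk$, and who sees only unbiased gradient estimates of finite variance. \citet{nazin2019} showed that mirror descent with truncated gradients achieves sub-Gaussian confidence bounds in this setting, for the average of the queried points. \citet{holland2021} combined their truncation with the anytime conversion of \citet{cutkosky2019}, so that the guarantee would apply to the queried points themselves. Our subject is the resulting main theorem \citep[Thm.~6]{holland2021}, along with its specialization to stochastic gradient descent (SGD) and the underlying reduction to regret \citep[Cors.~7 and 3]{holland2021}.\footnote{All numbering, and all corrections, refer to the arXiv version of May 2021.}

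That theorem cannot be proved as stated. It asserts that the error tends to zero under a constant step size, which fails for a quadratic on $[0,1]$ with two-point noise. The gap is that a martingale bound is applied to the pairing of the gradient error with the next iterate, although the next iterate depends on that error.

The established way to handle this dependence is to move back to the current iterate using Young's inequality. This leaves a linear and a quadratic error term, and both must be concentrated. \citet[Lems.~2--3]{nazin2019}, the closest earlier analysis, bound the range, bias and variance of the truncated gradients and then apply Bernstein's inequality to each term, in each of two parameter regimes. \citet[Lems.~3.4 and 3.6]{nguyen2023} use a single supermartingale and Ville's inequality, but this supermartingale contains both centered terms, and so requires a fourth-moment estimate and separate bias terms. The same split appears in the more recent analysis of \citet{liu2025refined}. The latter two papers also cover unbounded domains and infinite variance, which we do not.

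In this paper we leave the pairing unsplit. On a bounded domain, its range and second moment are controlled however the next iterate depends on the noise. The dependence matters only for its conditional mean, which takes one line to bound. The whole proof then consists of a pointwise exponential inequality (Lemma~\ref{lem:error}) and a telescoping sum (Theorem~\ref{thm:smd}). It uses no result from \citep{holland2021}, and its only tail bound is Ville's inequality. Section~\ref{sec:algos} lists exactly how our statement differs from the printed one, and section~\ref{sec:lower} shows that each difference is needed.

The individual tools are known. Lemma~\ref{lem:anytime} is a one-step form of the identity in \citep{cutkosky2019,joulani2020,holland2021}. We apply it at a shifted reference point, in the manner of the textbook proof of co-coercivity \citep[Thm.~2.1.5]{nesterov2018}. The exponential supermartingale method is that of \citet{freedman1975}. Bounding the mean through a noiseless proximal step is a device from analyses in expectation, such as that of \citet{xiao2014}. \citet{liu2025online} bounds the length of a step by the diameter to handle heavy tails, also in expectation. Our contributions are the direct concentration of the unsplit pairing, and the corrections.

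\section{Preliminaries}\label{sec:prelims}

\paragraph{Space and objective}
Throughout, $(\VV,\|\cdot\|)$ is a reflexive Banach space with dual $(\VV^{\ast},\dn{\cdot})$, and $\HH \subset \VV$ is closed and convex with diameter $0<\Delta<\infty$. For differentiable $f$, write $\DD_f(u;v) := f(u)-f(v)-\ip{\nabla f(v)}{u-v}$. The objective $\risk:\VV\to\RR$ is convex and has a $\lambda$-Lipschitz gradient, with $\lambda>0$. Hence
\begin{align}\label{eqn:smooth}
0 \leq \DD_{\risk}(u;v) \leq \frac{\lambda}{2}\|u-v\|^2, \qquad u,v\in\VV.
\end{align}

\paragraph{Notation}
Fix a horizon $T$ and $0<\delta<1$, and put $\ell := \log(\delta^{-1})$. We write $[T]:=\{1,\ldots,T\}$ and $\alpha_{1:t}:=\alpha_1+\cdots+\alpha_t$, with $\alpha_{1:0}:=0$. The $\sigma$-algebra $\FF_t$ holds the information available after $t$ queries, and $\exx_t := \exx[\,\cdot \mid \FF_t]$. A sequence is \emph{adapted} if its $t$th term is $\FF_t$-measurable, and \emph{predictable} if that term is $\FF_{t-1}$-measurable.

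\paragraph{Anytime conversions}
Given ancillary iterates $h_t\in\HH$ and weights $\alpha_t>0$, define the main iterates and their true gradients by
\begin{align*}
\hb_t := \frac{1}{\alpha_{1:t}}\sum_{i=1}^{t}\alpha_i h_i, \qquad g_t := \nabla\risk(\hb_t),
\end{align*}
and set $\hb_0:=h_1$. We state the conversion for a single step, so that the reference point can change from one step to the next.

\begin{lem}[One-step anytime identity]\label{lem:anytime}
For every $t\geq1$ and $z\in\VV$,
\begin{align*}
\alpha_{1:t}\risk(\hb_t)-\alpha_{1:(t-1)}\risk(\hb_{t-1}) = \alpha_t\left[\risk(z)+\ip{g_t}{h_t-z}\right]-b_t(z),
\end{align*}
where $b_t(z):=\alpha_t\DD_{\risk}(z;\hb_t)+\alpha_{1:(t-1)}\DD_{\risk}(\hb_{t-1};\hb_t)\geq0$.
\end{lem}

\section{Anytime robust error control}\label{sec:error}

In this section the iterates $(h_t)$ and weights $(\alpha_t)$ are arbitrary predictable sequences. The feedback mechanism is that of \citep[Algorithm~1]{holland2021}.

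\paragraph{Raw feedback}
At step $t$ the learner queries $\hb_t$ and receives an $\FF_t$-measurable $G_t\in\VV^{\ast}$. Its error $\xi_t:=G_t-g_t$ satisfies\footnote{The square is missing from display (5) of \citep{holland2021}, but the text and proofs there use a variance bound. The last gradient $G_T$ does not affect $\hb_T$; if it is not drawn, put $G_T:=g_T$.}
\begin{align}\label{eqn:noise}
\exx_{t-1}\xi_t=0, \qquad \exx_{t-1}\dn{\xi_t}^2\leq\sigma^2.
\end{align}

\paragraph{Truncated feedback}
Anchors $\widetilde{h}\in\HH$ and $\widetilde{g}\in\VV^{\ast}$ are chosen before the run, and so are $\FF_0$-measurable. For a given $\eps\geq0$, the event
\begin{align*}
\EE:=\left\{\dn{\widetilde{g}-\nabla\risk(\widetilde{h})}\leq\eps\sigma\right\}
\end{align*}
is assumed to have probability at least $1-\delta$. The thresholds are
\begin{align*}
c_0:=\max\left\{\lambda\Delta,\sigma\sqrt{T/\ell}\right\}+\eps\sigma, \qquad c_t:=c_0+\eps\sigma+\lambda\|\widetilde{h}-\hb_t\|.
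\end{align*}
The learner uses $\Gb_t:=G_t$ if $\dn{G_t-\widetilde{g}}\leq c_t$, and $\Gb_t:=\widetilde{g}$ otherwise. We write $\xb_t:=\Gb_t-g_t$ for the error after truncation.

\paragraph{Estimation error along adapted directions}
The key point of the next lemma is that the direction $u_t$ may depend on $G_t$.

\begin{lem}\label{lem:error}
Let $\alpha_t\leq a$ for all $t\in[T]$, where $a$ is a constant. Let $(u_t)$ be adapted with $\|u_t\|\leq\Delta$, and put $m_t:=\exx_{t-1}\ip{\xi_t}{u_t}$. With probability at least $1-2\delta$, the event $\EE$ occurs and, for all $t\in[T]$,
\begin{align}\label{eqn:error}
\sum_{i=1}^{t}\alpha_i\left[\ip{\xb_i}{u_i}-m_i\right] \leq e_{\delta}(t) := 2ac_0\Delta\ell+\frac{5\Delta\sigma^2}{2c_0}\alpha_{1:t}.
\end{align}
Moreover, if $T\geq\eps^{\,2}\ell$, then
\begin{align}\label{eqn:clean}
e_{\delta}(t)\leq\frac{21}{4}aM_{\delta}, \qquad\text{where } M_{\delta}:=\max\left\{\Delta\sigma\sqrt{T\ell},\ \lambda\Delta^2\ell\right\}.
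\end{align}
\end{lem}
\noindent For deterministic weights we take $a=\max_{t\in[T]}\alpha_t$. Random weights with no bound known in advance are covered in section~\ref{sec:random}.

\paragraph{Reduction to regret}
Predictable directions have $m_t=0$. This gives the general conversion corresponding to \citep[Cor.~3]{holland2021}, in which the first sum is the regret of the online learner.

\begin{cor}\label{cor:regret}
Let $\alpha_t\leq a$ for all $t\in[T]$, and fix $\hs\in\HH$. With probability at least $1-2\delta$,
\begin{align*}
\risk(\hb_T)-\risk(\hs)\leq\frac{1}{\alpha_{1:T}}\left[\sum_{t=1}^{T}\alpha_t\ip{\Gb_t}{h_t-\hs}+e_{\delta}(T)-\sum_{t=1}^{T}b_t(\hs)\right].
\end{align*}
\end{cor}

\section{Anytime robust learning guarantees}\label{sec:algos}

\subsection{Mirror descent}

Let $\Phi:\VV\to\RR$ be convex, differentiable, and $\kappa$-strongly convex on $\HH$, with $\Delta_{\Phi}:=\sup_{h,h'\in\HH}\DD_{\Phi}(h;h')<\infty$. Given predictable step sizes $\beta_t>0$, the ancillary update is
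\begin{align}\label{eqn:update}
h_{t+1}=P_t(\Gb_t), \qquad P_t(g):=\argmin_{h\in\HH}\left[\ip{g}{h}+\frac{1}{\beta_t}\DD_{\Phi}(h;h_t)\right].
\end{align}

\begin{thm}[Anytime robust mirror descent, corrected]\label{thm:smd}
Run (\ref{eqn:update}) with the feedback of section~\ref{sec:error}. Suppose that $\alpha_t\leq a$, that $\beta_t\leq\kappa/\lambda$, and that $\alpha_t/\beta_t$ is non-decreasing. Let $\hs\in\HH$ satisfy $\nabla\risk(\hs)=0$. With probability at least $1-2\delta$, simultaneously for all $t\in[T]$,
\begin{align*}
\risk(\hb_t)-\risk(\hs)\leq\frac{1}{\alpha_{1:t}}\left[\frac{\alpha_t}{\beta_t}\Delta_{\Phi}+\frac{\sigma^2}{\kappa}\sum_{i=1}^{t}\alpha_i\beta_i+e_{\delta}(t)\right].
\end{align*}
\end{thm}

\paragraph{Comparison with the printed statement}
Take $a=\max_{t\in[T]}\alpha_t$. Under the horizon condition $T\geq\lceil\eps\sigma\rceil^2\ell$, the claim of \citep[Thm.~6]{holland2021} is that
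\begin{align}\label{eqn:printed}
\risk(\hb_T)-\risk(\hs)\leq\frac{1}{\alpha_{1:T}}\left[\frac{\alpha_T}{\beta_T}\Delta_{\Phi}+\max\{q_{\delta},r_{\delta}\}\right]
\end{align}
with probability at least $1-2\delta$, where
\begin{align*}
q_{\delta} &:= 2\Delta\sigma\sqrt{2\ell}\left[\frac{\alpha_{1:T}}{\sqrt{T}}+\Big(\sum_{t=1}^{T}\alpha_t^2\Big)^{1/2}+2a\right],\\
r_{\delta} &:= 2\lambda\Delta^2\ell\left[\frac{\alpha_{1:T}}{T}+\Big(\frac{1}{T}\sum_{t=1}^{T}\alpha_t^2\Big)^{1/2}+2\sqrt{2}a\right].
\end{align*}
For deterministic weights, Theorem~\ref{thm:smd} implies this claim after three corrections.
\begin{itemize}
\item[(C1)] Add $(\sigma^2/\kappa)\sum_{t=1}^{T}\alpha_t\beta_t$ inside the brackets of (\ref{eqn:printed}).
\item[(C2)] For unequal weights, replace the summand $2a$ in $q_{\delta}$ by $2a\sqrt{T}$.
\item[(C3)] Replace the horizon condition by $T\geq\eps^{\,2}\ell$.
\end{itemize}
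Indeed, after (C2) the last summands of $q_{\delta}$ and $r_{\delta}$ alone give $\max\{q_{\delta},r_{\delta}\}\geq4\sqrt{2}aM_{\delta}$. For equal weights this holds without (C2), using the first two summands of $q_{\delta}$. Since $21/4<4\sqrt{2}$, inequality (\ref{eqn:clean}) gives $e_{\delta}(T)\leq\max\{q_{\delta},r_{\delta}\}$. Both (C1) and (C3) have counterparts in \citep[Thm.~1]{nazin2019}.

\subsection{Stochastic gradient descent}

When $\VV$ is a Hilbert space and $\Phi=\|\cdot\|^2/2$, the point $h_{t+1}$ is the projection of $h_t-\beta_t\Gb_t$ onto $\HH$.

\begin{cor}[Anytime robust SGD]\label{cor:sgd}
In this case, let $\alpha_t=1$, $1/\lambda\geq\beta_1\geq\cdots\geq\beta_T$ and $T\geq\eps^{\,2}\ell$, with $\hs$ as in Theorem~\ref{thm:smd}. With probability at least $1-2\delta$, for all $t\in[T]$,
\begin{align*}
\risk(\hb_t)-\risk(\hs)\leq\frac{1}{t}\left[\frac{\Delta^2}{2\beta_t}+\sigma^2\beta_{1:t}+\frac{21}{4}M_{\delta}\right].
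\end{align*}
If in addition $\sigma\beta_{1:T}\leq6\Delta\sqrt{T\ell}$, then on the same event
\begin{align}\label{eqn:printed_sgd}
\risk(\hb_T)-\risk(\hs)\leq\frac{2\Delta^2}{T\beta_T}+\max\left\{8\Delta\sigma\sqrt{\frac{2\ell}{T}},\ \frac{12\lambda\Delta^2\ell}{T}\right\}.
\end{align}
\end{cor}
\noindent Inequality (\ref{eqn:printed_sgd}) is exactly the conclusion of \citep[Cor.~7]{holland2021}. The restriction permits the usual choice $\beta_t=\min\{1/\lambda,\Delta/(\sigma\sqrt{T})\}$, so the sub-Gaussian rate announced in that paper does hold.

\section{Lower bound analysis}\label{sec:lower}

We now show that the corrections are needed. All examples use SGD on $\HH=[0,1]$ with i.i.d.\ noise and deterministic weights, and satisfy the hypotheses of Theorem~\ref{thm:smd} and the printed horizon condition.

\begin{prop}[Necessity of (C1)]\label{prop:step}
Let $\delta<1/4$, $0<\beta\leq1$ and $T\geq\ell$. There is an instance with $\alpha_t=1$, $\beta_t=\beta$, $\sigma=2$ and $T\geq\eps^{\,2}\ell$ for which
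\begin{align*}
\prr\left\{\risk(\hb_T)-\risk(\hs)\geq\frac{\beta\sigma^2}{32}\right\}\geq\frac12.
\end{align*}
If $\beta\geq200\sqrt{\ell/T}$, then (\ref{eqn:printed}) and (\ref{eqn:printed_sgd}) both fail with probability at least $1/2>2\delta$.
\end{prop}
\noindent Thus the added term has the right order. On these instances Corollary~\ref{cor:sgd} gives (\ref{eqn:printed_sgd}) for $\beta\leq3\sqrt{\ell/T}$, so its step size restriction is sharp up to a constant factor. The example also locates the gap. Lemma~2 of \citep{holland2021} claims a bound of order $\sqrt{T}$ for $\sum_t\sup_{h,h'\in\HH}\ip{\xb_t}{h-h'}$, whereas here that sum equals $2T$. The argument given for that lemma applies to predictable directions only.

\begin{prop}[Necessity of (C2) and (C3)]\label{prop:threshold}
The printed claim remains false (a) if only (C1) and (C3) are made, and (b) if only (C1) and (C2) are made.
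\end{prop}
\noindent In both cases the threshold is too large for truncation ever to occur. The factor $\sqrt{T}$ in (C2) is present in the range bound in Step~3 of the proof of \citep[Lem.~2]{holland2021}, and is lost in the substitution that follows.

\section{Future directions}\label{sec:future}

We have not treated the optimistic FTRL bound of \citep[Thm.~8]{holland2021}. Its printed proof also uses directions that are not predictable, so it needs to be revisited. There a gradient error is paired with an iterate computed two steps later, which Lemma~\ref{lem:error} does not cover. It would also be useful to know whether the pairing can be left unsplit on unbounded domains.

\appendix

\section{Technical appendix}

\subsection{Exponential and maximal inequalities}

The function $(e^x-1-x)/x^2=\int_0^1(1-y)e^{xy}\,dy$ is increasing, and is less than $1$ at $x=3/2$. Therefore
\begin{align}\label{eqn:exp}
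e^x\leq1+x+x^2, \qquad x\leq3/2.
\end{align}
Ville's inequality \citep{ville1939} states that a non-negative supermartingale $(Z_t)$ with $Z_0=1$ satisfies $\prr\{\max_{t\in[T]}Z_t\geq1/\delta\}\leq\delta$.

\subsection{The mirror step}

The objective in (\ref{eqn:update}) is weakly lower semi-continuous, being a supremum of continuous affine functions, and $\HH$ is weakly compact. So a minimizer $p=P_t(g)$ exists, and it is unique by strong convexity. First-order optimality gives, for all $h\in\HH$,
\begin{align}\label{eqn:prox}
\begin{split}
\beta_t\ip{g}{p-h} &\leq \ip{\nabla\Phi(p)-\nabla\Phi(h_t)}{h-p}\\
&= \DD_{\Phi}(h;h_t)-\DD_{\Phi}(h;p)-\DD_{\Phi}(p;h_t).
\end{split}
\end{align}
Let $p'=P_t(g')$. Adding (\ref{eqn:prox}) for $g$ at $h=p'$ to (\ref{eqn:prox}) for $g'$ at $h=p$ gives $\kappa\|p-p'\|^2\leq\DD_{\Phi}(p;p')+\DD_{\Phi}(p';p)\leq\beta_t\ip{g'-g}{p-p'}$. Hence
\begin{align}\label{eqn:lipschitz}
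\|P_t(g)-P_t(g')\|\leq\frac{\beta_t}{\kappa}\dn{g-g'}.
\end{align}

\subsection{Detailed proofs}

\subsubsection{Proof of the gradient error bound}

\begin{proof}[Proof of Lemma~\ref{lem:error}]
We condition on $\EE$. Since $\EE\in\FF_0$, this preserves (\ref{eqn:noise}).

\medskip\noindent\textbf{Step 1: truncation never increases the error.}
Put $\tau_t:=c_t-c_0$. By smoothness, $\dn{\widetilde{g}-g_t}\leq\tau_t\leq c_0$. If $G_t$ is kept, then $\xb_t=\xi_t$, with norm at most $c_t+\tau_t\leq3c_0$. If $G_t$ is replaced, then $\dn{\xb_t}\leq c_0=c_t-\tau_t<\dn{\xi_t}$. In both cases,
\begin{align}\label{eqn:pointwise}
\dn{\xb_t}\leq\min\{\dn{\xi_t},3c_0\}, \qquad \dn{\xb_t-\xi_t}\leq\frac{2}{c_0}\dn{\xi_t}^2.
\end{align}

\medskip\noindent\textbf{Step 2: one exponential inequality.}
Put $\eta:=1/(2c_0\Delta)$ and $v:=5\Delta\sigma^2/(2c_0)$, and let $\theta\in[0,\eta]$ be $\FF_{t-1}$-measurable. Then $\theta\ip{\xb_t}{u_t}\leq3/2$, so (\ref{eqn:exp}) and (\ref{eqn:pointwise}) give
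\begin{align*}
\exp\left(\theta\ip{\xb_t}{u_t}\right)\leq1+\theta\ip{\xi_t}{u_t}+\theta\left(\frac{2\Delta}{c_0}+\theta\Delta^2\right)\dn{\xi_t}^2.
\end{align*}
The factor in parentheses is at most $5\Delta/(2c_0)$. Taking conditional expectations,
\begin{align}\label{eqn:mgf}
\exx_{t-1}\exp\left(\theta\ip{\xb_t}{u_t}\right)\leq1+\theta(m_t+v)\leq\exp\left(\theta(m_t+v)\right).
\end{align}
With $\theta=\eta\alpha_t/a$, this says that
\begin{align*}
Z_t:=\exp\left(\frac{\eta}{a}\sum_{i=1}^{t}\alpha_i\left[\ip{\xb_i}{u_i}-m_i-v\right]\right)
\end{align*}
is a supermartingale. By Ville's inequality, with conditional probability at least $1-\delta$ we have $\log Z_t\leq\ell$ for all $t\in[T]$, which is (\ref{eqn:error}). The unconditional probability is at least $(1-\delta)^2\geq1-2\delta$.

\medskip\noindent\textbf{Step 3: constants.}
Put $s:=\max\{\lambda\Delta,\sigma\sqrt{T/\ell}\}$, so that $M_{\delta}=\Delta s\ell$ and $\sigma^2T\leq s^2\ell$. If $T\geq\eps^{\,2}\ell$, then $\rho:=c_0/s$ lies in $[1,2]$. Since $\alpha_{1:t}\leq aT$, we get $e_{\delta}(t)\leq aM_{\delta}\,(2\rho+5/(2\rho))$. The last factor is convex in $\rho$, with endpoint values $9/2$ and $21/4$.
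\end{proof}

\subsubsection{Proofs of the learning guarantees}

\begin{proof}[Proof of Lemma~\ref{lem:anytime}]
By definition, $\risk(\hb_t)-\risk(y)=\ip{g_t}{\hb_t-y}-\DD_{\risk}(y;\hb_t)$. Add this identity at $y=\hb_{t-1}$ and at $y=z$, with weights $\alpha_{1:(t-1)}$ and $\alpha_t$, and use $\alpha_{1:t}\hb_t-\alpha_{1:(t-1)}\hb_{t-1}=\alpha_th_t$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:regret}]
Sum Lemma~\ref{lem:anytime} over $t$ with $z=\hs$, and substitute $g_t=\Gb_t-\xb_t$. Then apply Lemma~\ref{lem:error} to the predictable directions $u_t=\hs-h_t$, for which $m_t=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:smd}]
Write $A_t:=\alpha_{1:t}[\risk(\hb_t)-\risk(\hs)]$, $D_t:=\DD_{\Phi}(\hs;h_t)$, $u_t:=\hs-h_{t+1}$ and $w_t:=\alpha_t/\beta_t$, with $w_0:=0$. Take the reference point $z=\hs+h_t-h_{t+1}$. From (\ref{eqn:smooth}), $\nabla\risk(\hs)=0$ and $\lambda\leq\kappa/\beta_t$, we have
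\begin{align*}
\risk(z)-\risk(\hs)\leq\frac{\lambda}{2}\|h_{t+1}-h_t\|^2\leq\frac{1}{\beta_t}\DD_{\Phi}(h_{t+1};h_t).
\end{align*}
Since $h_t-z=h_{t+1}-\hs$ and $g_t=\Gb_t-\xb_t$, Lemma~\ref{lem:anytime} and then (\ref{eqn:prox}) give
\begin{align*}
A_t-A_{t-1} &\leq \alpha_t\ip{g_t}{h_{t+1}-\hs}+w_t\DD_{\Phi}(h_{t+1};h_t)\\
&\leq w_t(D_t-D_{t+1})+\alpha_t\ip{\xb_t}{u_t}.
\end{align*}
Summing, and using $\sum_{i\leq t}w_i(D_i-D_{i+1})\leq\sum_{i\leq t}(w_i-w_{i-1})D_i\leq w_t\Delta_{\Phi}$, we obtain
\begin{align*}
A_t\leq w_t\Delta_{\Phi}+\sum_{i=1}^{t}\alpha_i\ip{\xb_i}{u_i}.
\end{align*}
Lemma~\ref{lem:error} applies to this sum, so it remains to bound $m_t$ on $\EE$. The noiseless step $P_t(g_t)$ is predictable, so $\ip{\xi_t}{\hs-P_t(g_t)}$ has conditional mean zero. By (\ref{eqn:lipschitz}) and (\ref{eqn:pointwise}),
\[
m_t=\exx_{t-1}\ip{\xi_t}{P_t(g_t)-P_t(\Gb_t)}\leq\frac{\beta_t}{\kappa}\exx_{t-1}\left[\dn{\xi_t}\dn{\xb_t}\right]\leq\frac{\beta_t\sigma^2}{\kappa}. \qedhere
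\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sgd}]
Use Theorem~\ref{thm:smd} and (\ref{eqn:clean}) with $a=\kappa=1$ and $\Delta_{\Phi}=\Delta^2/2$. The additional restriction gives $\sigma^2\beta_{1:T}\leq6M_{\delta}$, and $6+21/4<8\sqrt{2}<12$.
\end{proof}

\subsubsection{Proofs of the lower bounds}

In both proofs, $\VV=\RR$, $\HH=[0,1]$, $\Phi(x)=x^2/2$, $h_1=1$ and $\hs=\widetilde{h}=\widetilde{g}=0$. The objectives satisfy $\risk(0)=\risk'(0)=0$, so $\EE$ always occurs. By Step~1 above, there is no truncation when $|\xi_t|\leq c_0$.

\begin{proof}[Proof of Proposition~\ref{prop:step}]
Let $\risk'(x)=\max\{-1,\min\{1,x/\beta\}\}$, so that $\lambda=1/\beta$. Let the $\xi_t$ be independent and uniform on $\{-2,2\}$, and take $\eps=1/2$. Both horizon conditions hold, and $c_0\geq2$, so nothing is truncated.

Whenever $\xi_t=-2$ we have $G_t\leq-1$, and hence $h_{t+1}\geq\beta$. By symmetry, with probability at least $1/2$ this happens for at least half of the indices $t\in[T-1]$. As $h_1=1$, we then have $\hb_T\geq\beta/2$ and $\risk(\hb_T)\geq\beta/8=\beta\sigma^2/32$.

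For unit weights, $q_{\delta}\leq8\Delta\sigma\sqrt{2T\ell}$ and $r_{\delta}\leq12\lambda\Delta^2\ell$, so the right-hand side of (\ref{eqn:printed}) is at most that of (\ref{eqn:printed_sgd}). Since $\ell>1$, for $\beta\geq200\sqrt{\ell/T}$ the latter is at most
\[
\frac{14\ell}{\beta T}+23\sqrt{\frac{\ell}{T}}\leq\beta\left(\frac{14}{200^2}+\frac{23}{200}\right)<\frac{\beta}{8}. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:threshold}]
For a large integer $k$, put $n=k^2$, $K=8k$, $p=1/(1+K^2)$ and $\delta=p^k/3$. Then $\ell>1$ and $\ell/n=O(k^{-1}\log k)$. Let $\risk(x)=x^2/2$ and $\beta_t=1/(4k)$. Let the $\xi_t$ be independent, equal to $-K$ with probability $p$ and to $1/K$ otherwise. They have mean zero and variance one, so $\lambda=\sigma=1$.

Suppose that $T>n$ and that nothing is truncated. With probability $p^k=3\delta$, the value $-K$ occurs at all of the times $T-n+jk$, $0\leq j<k$. Each occurrence sends the ancillary iterate to $1$. No step lowers it by more than $1/(2k)$, because $G_t\leq2$. On this event, therefore, $h_{T-n+1},\ldots,h_T$ are all at least $1/2$. If these iterates have unit weights and the earlier ones have total weight at most $1$, then $\hb_T\geq1/4$. Thus
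\begin{align}\label{eqn:bad}
\prr\{\risk(\hb_T)-\risk(\hs)\geq1/32\}\geq3\delta.
\end{align}

(a) Take $\eps=1$ and $T=\lceil K^2\ell\rceil$, with $\alpha_t=1/T$ for $t\leq T-n$ and $\alpha_t=1$ afterwards. Both horizon conditions hold and $c_0\geq K$, so (\ref{eqn:bad}) applies. On the other hand, $n\leq\alpha_{1:T}\leq n+1$ and $\sum_t\alpha_t^2\leq n+1$. The right-hand side of (\ref{eqn:printed}), with (C1) added, is therefore $O(1/k+\sqrt{\ell/n}+\ell/n)$. This is below $1/32$ for large $k$.

(b) Take $T=n+1$ and unit weights. Divide $\risk$ and the noise by $K$, and multiply the step sizes by $K$. The untruncated iterates are unchanged, and now $\lambda=\sigma=1/K$. Take $\eps=K$. Then $c_0\geq\eps\sigma=1\geq|\xi_t|$, so (\ref{eqn:bad}) holds with $1/(32K)$ in place of $1/32$. The printed horizon condition reads $T\geq\ell$, which holds for large $k$. The claimed bound, with (C1) added and with or without the factor $\sqrt{T}$ of (C2), is $K^{-1}O(1/k+\sqrt{\ell/n}+\ell/n)$. This is below $1/(32K)$ for large $k$.
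\end{proof}

\subsection{Random weights with no prior bound}\label{sec:random}

The setting of \citep{holland2021} allows arbitrary predictable weights. To cover these, put $a_t:=\max_{i\leq t}\alpha_i$ and $a_0:=0$. In the notation of Step~2, and again conditionally on $\EE$, define $W_0:=0$ and
\begin{align*}
W_t:=\frac{\eta}{a_t}\sum_{i=1}^{t}\alpha_i\left[\ip{\xb_i}{u_i}-m_i\right].
\end{align*}
Applying (\ref{eqn:mgf}) to both $u_t$ and $-u_t$, with $\theta=\eta\alpha_t/a_t$, gives
\begin{align*}
\exx_{t-1}\cosh W_t\leq e^{\eta v}\cosh\left(\frac{a_{t-1}}{a_t}W_{t-1}\right)\leq e^{\eta v}\cosh W_{t-1}.
\end{align*}
Ville's inequality for $e^{-t\eta v}\cosh W_t$ shows that $W_t\leq t\eta v+\log(2/\delta)$ for all $t\in[T]$, with conditional probability at least $1-\delta$. Hence (\ref{eqn:error}), Corollary~\ref{cor:regret} and Theorem~\ref{thm:smd} hold without the assumption $\alpha_t\leq a$, once $e_{\delta}(t)$ is replaced by $a_t[2c_0\Delta\log(2/\delta)+tv]$.

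When $T\geq\eps^{\,2}\ell$, Step~3 bounds this quantity by $(21/4+4\ell^{-1}\log2)\,a_TM_{\delta}$. The numerical factor is below $4\sqrt{2}$ for $\delta\leq10^{-3}$, and below $8\sqrt{2}$ throughout the non-trivial range $\delta<1/2$. So for such weights the corrected form of (\ref{eqn:printed}) holds as it stands when $\delta\leq10^{-3}$, and with $\max\{q_{\delta},r_{\delta}\}$ doubled otherwise.

\end{document}
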